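# Dimension thresholds for Benson proper saddle points of set-valued optimization in real linear spaces

Claude

*Autonomous unpublished manuscript*

**Abstract:** The saddle point theorem of Liang and Wan for Benson proper efficiency uses a constraint cone that is vectorially closed and relatively solid. We study how far relative solidity can be dropped. To each ordering cone that admits Benson proper points we attach a threshold: the least dimension of a constraint space in which the theorem fails for some vectorially closed cone. The threshold always exists, so no ordering cone serves all constraint cones. It equals $\aleph_1$ if the ordering cone is closed in some vector topology, locally convex or not. On the other hand, every uncountable cardinal is the threshold of an Archimedean vector lattice. For objective spaces of dimension at most an infinite cardinal $\lambda=\lambda^{\aleph_0}$, the largest threshold is exactly the least $\kappa$ with $2^\kappa>\lambda$, provided that $\lambda<2^{\mathfrak c}$ or $2^{<\lambda}=\lambda$. This covers $\lambda=\mathfrak c$ and, under the generalized continuum hypothesis, every such $\lambda$.

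**Keywords:** set-valued maps, vector closure, Benson proper saddle point, Archimedean cone, almost disjoint family

**MSC:** 90C29, 90C46, 46A40, 03E75

## 1 Introduction

Saddle points of a Lagrangian are useful because they certify feasibility and optimality without any convexity assumption. For the proper efficiency of Benson [1], Li [2] described the saddle points of set-valued problems in topological linear spaces. Adán and Novo [3, 4] and Hernández et al. [5] developed the theory without a topology, by means of the vector closure and the relative algebraic interior. In this setting, Liang and Wan [6, Theorems 6.1 and 6.2] characterized the Benson proper saddle points and showed that each of them yields a proper efficient solution.

These two theorems require the constraint cone $D$ to be vectorially closed. Their proof also uses the standing assumption, made in [6, Section 5], that $D$ is relatively solid. This assumption supplies positive functionals that detect violated constraints. It is known when such functionals exist automatically. In countable dimension they do, by the work of Kakutani and Klee [7]. In uncountable dimension they need not, as shown by Gutman et al. [8], and the positive cone of $L^p[0,1]$ with $0<p<1$ is a familiar example. In a related direction, Floyd [9] found a Dedekind complete vector lattice whose order convergence is compatible with no Hausdorff vector topology.

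These facts do not decide whether relative solidity is needed, because the multipliers of a vector problem are operators into the objective space. The space $L^p[0,1]$ has no nonzero positive functional for $p<1$, but it has many positive operators into itself. One may therefore hope that a sufficiently rich ordering cone $C$ makes the saddle point theorems valid for every vectorially closed $D$.

We show that no such $C$ exists, and we measure how close one can come. Consider ordering cones that admit Benson proper points at all. Let $\theta(C)$ be the least dimension of a constraint space in which the theorems fail for some vectorially closed $D$. Our main results are the following.

- A single constraint cone of dimension $\aleph_1$ defeats every ordering cone that is closed in some vector topology (Theorem 4.1).
- Every ordering cone satisfies $\theta(C)\le |C|^{\aleph_0}$ (Theorem 4.2). The constraint cones in Theorems 4.1 and 4.2 admit no nonzero multiplier, even if convex increasing multipliers are allowed.
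- Every uncountable cardinal is a value of $\theta$ (Theorem 5.2).
- Let $\lambda=\lambda^{\aleph_0}$ be infinite, with $\lambda<2^{\mathfrak c}$ or $2^{<\lambda}=\lambda$. In objective spaces of dimension at most $\lambda$, the largest value of $\theta$ is the least $\kappa$ with $2^\kappa>\lambda$ (Theorem 6.1).

Several ideas are borrowed from set theory. We use Luzin's inseparable family [10], a counting argument of the kind found in Jones [11] and in Devlin and Shelah [12], and an elementary form of Shelah's black box [13]. The lattices of Section 5 come from the collapsing algebras used by Solovay [14]. Regarding an operator into such a lattice as a functional in a forcing extension is the viewpoint of Boolean valued analysis [15], although our proofs do not use forcing.

Section 2 collects definitions and lemmas. Section 3 reduces the saddle point theorems to a property of the pair $(C,D)$. The constraint cones are constructed in Section 4 and the ordering cones in Section 5. Section 6 compares the two constructions.

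## 2 Preliminaries

Let $X,Y,Z$ be real linear spaces. The cones $C\subset Y$ and $D\subset Z$ are always convex, pointed and different from $\{0\}$. Neither is assumed to be relatively solid. Both induced orders are written $\le$. We put
$$L^+=L^+(Z,Y):=\{T:Z\to Y \text{ linear}\mid T(D)\subset C\},\qquad L^+z:=\{Tz\mid T\in L^+\}.$$
Dimension means Hamel dimension. We write $\mathbb N=\{1,2,\dots\}$, $\mathfrak c=2^{\aleph_0}$ and $2^{<\kappa}=\sup_{\mu<\kappa}2^\mu$, and we work in ZFC.

**Definition 2.1.** [3] *The vector closure of $K\subset Y$ is*
$$\operatorname{vcl}(K):=\{y\in Y\mid \exists v\in Y,\ \exists t_n\to0^+,\ \ y+t_nv\in K\ \ \forall n\}.$$
*The set $K$ is v-closed if $K=\operatorname{vcl}(K)$.*

A convex cone is v-closed exactly when its order is Archimedean.

**Definition 2.2.** [5, 6] *For $B\subset Y$, put*
$$\operatorname{PMin}(B,C):=\{y\in B\mid \operatorname{vcl}(\operatorname{cone}(B-y+C))\cap(-C)=\{0\}\}$$
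*and $\operatorname{PMax}(B,C):=\operatorname{PMin}(B,-C)$.*

**Definition 2.3.** *The cone $C$ is admissible if $\operatorname{vcl}(C)\cap(-C)=\{0\}$. A sequence $(y_k)$ in $Y$ is small if there is $w\in Y$ such that $ky_k\le w$ for all $k\in\mathbb N$.*

Every v-closed $C$ is admissible. If $C$ is not admissible, then $\operatorname{PMin}(B,C)=\emptyset$ for every $B$.

**Lemma 2.1.** *Let $C$ be admissible and $e\in C$. If $(y_k)$ and $(y'_k)$ are small and $e\le y_k+y'_k$ for all $k$, then $e=0$.*

*Proof.* There is $w$ with $ke\le w$, that is, $-e+w/k\in C$, for all $k$. Hence $-e\in\operatorname{vcl}(C)\cap(-C)$. ∎

A linear functional on a subspace $W\subset Z$ is called *strictly positive* if it is positive at each point of $(D\cap W)\setminus\{0\}$. The next lemma is standard.

**Lemma 2.2.** *Let $D$ be v-closed.*

*(i) If $z\notin-D$, then $tz\mapsto t$ is strictly positive on $\mathbb Rz$.*

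*(ii) If $W\subset W'$ are finite-dimensional subspaces of $Z$, then each strictly positive functional $\varphi$ on $W$ has a strictly positive extension to $W'$.*

*Proof.* Part (i) holds because $z\ne0$ and $D\cap\mathbb Rz\subset\mathbb R_+z$.

For (ii), put $K=D\cap W'$. We may assume $K\neq\{0\}$. If $x\in\operatorname{cl}K$ and $r$ is a relative interior point of $K$, then $x+t(r-x)\in K$ for $0<t\le1$, so $x\in D$. Thus $K$ is closed and pointed, and it has a compact convex base $B$.

If $D\cap W=\{0\}$, strong separation gives a functional $\psi$ on $W'$ that vanishes on $W$ and is positive on $B$. Add a large multiple of $\psi$ to any extension of $\varphi$.

Otherwise choose $d\in(D\cap W)\setminus\{0\}$. Since $B\cap\ker\varphi=\emptyset$, some $\psi$ vanishes on $\ker\varphi$ and is positive on $B$. Then $\frac{\varphi(d)}{\psi(d)}\psi$ is the required extension. ∎

For a nonempty topological space $\Omega$, let $\mathcal R(\Omega)$ be the space of continuous real functions defined on dense open subsets of $\Omega$. Two functions are identified if they agree on their common domain. By continuity, a non-strict inequality that holds on a dense open set holds wherever both sides are defined. Hence $\mathcal R(\Omega)$ is a vector lattice under the pointwise operations.

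**Lemma 2.3.** *If $V\subset\mathcal R(\Omega)$ is a subspace containing the constant $1$, then its cone $V_+$ of nonnegative functions is nontrivial, pointed and v-closed.*

*Proof.* Only the last assertion needs proof. If $f+t_ng\ge0$ for all $n$ and $t_n\to0^+$, then all these inequalities hold on $\operatorname{dom}f\cap\operatorname{dom}g$. Thus $f\ge0$ on this dense open set. ∎

A family of infinite sets is *almost disjoint* if distinct members have finite intersection. A set $H$ *almost contains* $a$ if $a\setminus H$ is finite.

**Lemma 2.4.** *(i)* [16] *There is an almost disjoint family of $\mathfrak c$ subsets of $\mathbb N$.*

*(ii)* [10] *There is an almost disjoint family of $\aleph_1$ subsets of $\mathbb N$, partitioned into $\mathcal A_0$ and $\mathcal A_1$, with the following property. If $H_j\subset\mathbb N$ almost contains every member of $\mathcal A_j$ for $j=0,1$, then $H_0\cap H_1\ne\emptyset$.*

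## 3 Benson proper saddle points

Let $\emptyset\neq A\subset X$, and let $F:A\rightrightarrows Y$ and $G:A\rightrightarrows Z$ have nonempty values. We study the problem
$$\text{(CVP)}\qquad \operatorname{Min}F(x)\quad\text{s.t. } x\in S:=\{x\in A\mid G(x)\cap(-D)\ne\emptyset\}.$$
A point $\bar x\in S$ is a *Benson proper efficient solution* if $F(\bar x)$ meets $\operatorname{PMin}(F(S),C)$. The Lagrangian is $L(x,T)=F(x)+T(G(x))$. A set in either argument of $L$ denotes the corresponding union.

**Definition 3.1.** [6] *A pair $(\bar x,\bar T)\in A\times L^+$ is a Benson proper saddle point if*
$$L(\bar x,\bar T)\cap\operatorname{PMin}(L(A,\bar T),C)\cap\operatorname{PMax}(L(\bar x,L^+),C)\ne\emptyset.\tag{3.1}$$

Statements (a) and (b) below are the conclusions of Theorems 6.1 and 6.2 of [6].

**Theorem 3.1.** *Let $C$ be admissible. The following statements are equivalent.*

*(a) For every problem (CVP), a pair $(\bar x,\bar T)\in A\times L^+$ is a Benson proper saddle point if and only if there are $\bar y\in F(\bar x)$ and $\bar z\in G(\bar x)$ with*
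$$\bar y\in\operatorname{PMin}(L(A,\bar T),C),\quad G(\bar x)\subset-D,\quad \bar T\bar z=0,\quad \bar y\in\operatorname{PMax}(F(\bar x),C).\tag{3.2}$$

*(b) For every problem (CVP) and every Benson proper saddle point $(\bar x,\bar T)$, the point $\bar x$ is a Benson proper efficient solution.*

*(c) For every $z\notin-D$, we have $\operatorname{vcl}(L^+z-C)\cap C\ne\{0\}$.*

*Proof.* (c)⇒(a). Let $w=\bar y+\bar T\bar z$ belong to the set in (3.1), where $\bar y\in F(\bar x)$ and $\bar z\in G(\bar x)$. Put
$$M=\operatorname{vcl}(\operatorname{cone}(L(\bar x,L^+)-w-C)),$$
so that $M\cap C=\{0\}$. For $T\in L^+$ we have $T\bar z=\bar y+(\bar T+T)\bar z-w$. Hence $\operatorname{vcl}(L^+\bar z-C)\subset M$, and (c) gives $\bar z\in-D$.

Since $\bar y\in L(\bar x,0)$, we obtain $-\bar T\bar z=\bar y-w\in M\cap C$. Thus $\bar T\bar z=0$ and $w=\bar y$. It follows that $\operatorname{vcl}(L^+z-C)\subset M$ for every $z\in G(\bar x)$, so $G(\bar x)\subset-D$. The other two conditions in (3.2) follow from (3.1) and $F(\bar x)\subset L(\bar x,L^+)$.

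Conversely, (3.2) gives $\bar y\in L(\bar x,\bar T)$ and $L(\bar x,L^+)-C=F(\bar x)-C$. Hence $\bar y$ belongs to the set in (3.1).

(a)⇒(b). By (3.2), $\bar x\in S$. If $x\in S$, $y\in F(x)$ and $z\in G(x)\cap(-D)$, then $y\ge y+\bar Tz$. Therefore $F(S)+C\subset L(A,\bar T)+C$, and $\bar y\in\operatorname{PMin}(F(S),C)$.

(b)⇒(c). Suppose that (c) fails at $z\notin -D$. Fix $c\in C\setminus\{0\}$ and take
$$A=[0,1],\qquad F(x)=\{xc\},\qquad G(x)=\{(1-x)z\}.$$
Admissibility gives $0\in\operatorname{PMin}(L(A,0),C)$. The set $L(0,L^+)-C=L^+z-C$ is a cone, so $0\in\operatorname{PMax}(L(0,L^+),C)$. Thus $(0,0)$ is a Benson proper saddle point, although $0\notin S$. ∎

**Definition 3.2.** *Let $C$ be admissible. We call $(C,D)$ a saddle pair if it satisfies the statements of Theorem 3.1. The threshold $\theta(C)$ is the least dimension of a space $Z$ containing a v-closed cone $D$ such that $(C,D)$ is not a saddle pair.*

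Theorem 4.2 will show that such a space always exists. We shall use two consequences of (c). First, $(C,D)$ is a saddle pair if
$$\forall z\notin-D\quad\exists T\in L^+:\quad Tz\in C\setminus\{0\}.\tag{3.3}$$
Second, it is not a saddle pair if all $T\in L^+$ vanish at one point of $D\setminus\{0\}$.

**Remark 3.1.** For v-closed $C$, the v-closedness of $D$ is necessary. Indeed, if $-z\in\operatorname{vcl}(D)\setminus D$, then $L^+z\subset-C$, and (c) fails.

The classical countable-dimensional case takes the following form.

**Corollary 3.1.** *If $C$ is admissible, $D$ is v-closed and $\dim Z\le\aleph_0$, then $(C,D)$ is a saddle pair.*

*Proof.* Let $z\notin-D$. Repeated use of Lemma 2.2 gives a positive functional $\varphi$ on $Z$ with $\varphi(z)=1$. For $c\in C\setminus\{0\}$, the operator $T=\varphi(\cdot)c$ satisfies (3.3). ∎

## 4 Constraint cones without multipliers

The constructions of this section also exclude convex penalty terms, so we enlarge the class of multipliers.

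**Definition 4.1.** *A convex multiplier is an increasing map $P:Z\to Y$ such that $P(0)=0$ and*
$$P(tz+(1-t)z')\le tP(z)+(1-t)P(z')\qquad(z,z'\in Z,\ 0\le t\le1).$$

Every member of $L^+$ is a convex multiplier. In the next lemma, each countably infinite set $a$ comes with a fixed enumeration $a_1,a_2,\dots$ without repetitions.

**Lemma 4.1.** *Let $\mathcal A$ be an almost disjoint family of countably infinite subsets of an infinite set $I$, and let $\sigma:\mathcal A\to\{0,1\}$. There are a space $Z$ with $\dim Z\le|I|+|\mathcal A|$ and a v-closed cone $D$ with $Z=D-D$ that have the following property.*

*For any $(Y,C)$, if there is a nonzero convex multiplier from $Z$ to $Y$, then there are $e\in C\setminus\{0\}$ and $y_i^0,y_i^1\in C$, $i\in I$, such that*
$$e\le y_i^0+y_i^1\quad\text{for all } i\in I,\tag{4.1}$$
$$\big(y^{\sigma(a)}_{a_k}\big)_{k\in\mathbb N}\ \text{ is small for all } a\in\mathcal A.\tag{4.2}$$

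*Proof.* **Step 1.** Let $\Omega=\{0,1\}^I$, and for $a\in\mathcal A$ put
$$\Omega_a=\{\omega\in\Omega\mid\omega(a_k)=\sigma(a)\text{ for all large }k\}.$$
Call $J\subset I$ *allowed for* $\omega$ if it is the union of a finite set and finitely many $a\in\mathcal A$ with $\omega\in\Omega_a$. For such $J$, put
$$[\omega,J]=\{\omega'\in\Omega\mid\omega'|_J=\omega|_J\}.$$
The sets allowed for $\omega$ are closed under finite unions. If $\omega'\in[\omega,J]$, then $J$ is allowed for $\omega'$ and $[\omega',J]=[\omega,J]$. Hence the sets $[\omega,J]$ form a base of a topology on $\Omega$.

Each $\Omega_a$ is open. To see that it is dense, take a basic set $[\omega,J]$ with $\omega\notin\Omega_a$. Almost disjointness shows that $a\cap J$ is finite. Redefining $\omega$ to be $\sigma(a)$ on $a\setminus J$ gives a point of $[\omega,J]\cap\Omega_a$.

For $i\in I$, $j\in\{0,1\}$ and $a\in\mathcal A$, define
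$$u_i^j(\omega)=2|\omega(i)-j|\quad(\omega\in\Omega),$$
$$w_a(\omega)=2\max\big(\{0\}\cup\{k\mid\omega(a_k)\ne\sigma(a)\}\big)\quad(\omega\in\Omega_a).$$
These functions are nonnegative and locally constant. They therefore belong to $\mathcal R(\Omega)$, where they satisfy
$$u_i^0+u_i^1=2,\qquad k\,u_{a_k}^{\sigma(a)}\le w_a\quad(k\in\mathbb N).\tag{4.3}$$
Let $B$ consist of these functions and the constant $1$, and let $V=\operatorname{span}B$.

**Step 2.** Give $\Omega^{\mathbb N}$ the product topology. For $v_1,\dots,v_n\in V$, the function
$$(v_1\otimes\dots\otimes v_n)(\omega_1,\omega_2,\dots)=v_1(\omega_1)\cdots v_n(\omega_n)$$
belongs to $\mathcal R(\Omega^{\mathbb N})$. Call it a *generator* if all its factors lie in $B$. Let $Z$ be the span of the generators, and let $D=Z_+$. The dimension bound is clear, $D$ is v-closed by Lemma 2.3, and $Z=D-D$ because the generators are nonnegative.

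**Step 3.** Let $P:Z\to Y$ be a nonzero convex multiplier. Suppose that $P(tg)=0$ for all generators $g$ and all $t\ge0$. For any linear combination $z=\sum_{l=1}^mt_lg_l$ of generators, monotonicity and convexity give
$$P(z)\le\frac1m\sum_{l=1}^mP(m|t_l|g_l)=0.$$
Also $0\le P(z)+P(-z)$. As $C$ is pointed, $P=0$, which is a contradiction.

Thus $e:=P(tg)\in C\setminus\{0\}$ for some generator $g$ and some $t>0$. The map $Q(v)=P(tg\otimes v)$ is a convex multiplier on $V$ with $Q(1)=e$. Put $y_i^j=Q(u_i^j)\in C$. By (4.3),
$$e\le\tfrac12(y_i^0+y_i^1)\le y_i^0+y_i^1,\qquad y_{a_k}^{\sigma(a)}\le Q(w_a/k)\le Q(w_a)/k.$$
These inequalities give (4.1) and (4.2). ∎

**Theorem 4.1.** *There are a space $Z$ of dimension $\aleph_1$ and a v-closed cone $D\subset Z$ with the following properties.*

*(i) If $\operatorname{cl}(C)\cap(-C)=\{0\}$ for some vector topology on $Y$, then every convex multiplier from $Z$ to $Y$ is zero. Consequently $\theta(C)=\aleph_1$.*

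*(ii) The cone $D$ is dense in $Z$ for every vector topology on $Z$.*

*Proof.* Apply Lemma 4.1 to the family of Lemma 2.4(ii), with $\sigma=j$ on $\mathcal A_j$. Then $\dim Z\le\aleph_1$.

(i) Suppose that a nonzero convex multiplier exists, and take $e$ and $y_i^j$ from Lemma 4.1. For a neighborhood $U$ of zero in $Y$, put
$$H_j=\{i\in\mathbb N\mid y_i^j\in U-C\}.$$
If $a\in\mathcal A_j$, then (4.2) gives $w\in Y$ with $y^j_{a_k}\le w/k$ for all $k$. Since $w/k\in U$ for large $k$, the set $H_j$ almost contains $a$. Hence $H_0\cap H_1\ne\emptyset$, and (4.1) yields $e\in U+U-C$.

As $U$ is arbitrary, $-e\in\operatorname{cl}(C)\cap(-C)$, contrary to $e\ne0$. Thus all convex multipliers vanish, and in particular $L^+=\{0\}$. The cone $C$ is admissible because $\operatorname{vcl}(C)\subset\operatorname{cl}(C)$. Corollary 3.1 now gives $\dim Z=\aleph_1=\theta(C)$.

(ii) Let $M$ be the closure of $D$ in a vector topology, and suppose that $M\ne Z$. Since $M-M=Z$, the convex cone $M$ is not a subspace. Its image in $Z/(M\cap(-M))$ is therefore nontrivial, pointed and closed in the quotient topology. The quotient map is a nonzero positive operator, contrary to (i). ∎

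**Remark 4.1.** Part (i) applies to all closed pointed cones in topological linear spaces, including $L^p_+$ for $0\le p<1$. It also applies to every cone with a strictly positive functional, by taking the topology induced by that functional. Compared with [8], the theorem removes local convexity while keeping the least possible dimension.

Next we allow an arbitrary admissible ordering cone.

**Theorem 4.2.** *Let $C$ be admissible, and let $\kappa$ be a cardinal such that*

*(i) $\kappa=|C|^{\aleph_0}$, or*

*(ii) $\kappa\le\mathfrak c$ and $|C|^{\aleph_0}<2^\kappa$.*

*Then there is a v-closed cone $D$ in a space $Z$ of dimension at most $\kappa$ such that every convex multiplier from $Z$ to $Y$ is zero. In particular, $\theta(C)$ exists and $\theta(C)\le\kappa$.*

*Proof.* In each case we choose $I,\mathcal A,\sigma$ and take $(Z,D)$ from Lemma 4.1. It suffices to show that (4.1) and (4.2) force $e=0$.

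(i) Let $I$ be the set of finite sequences in $C$, including the empty one. For $\eta\in C^{\mathbb N}$, let $a^\eta$ be the set of its initial segments, enumerated by
$$a^\eta_k=(\eta_1,\dots,\eta_{k-1}).$$
These sets form an almost disjoint family $\mathcal A$, and $|I|+|\mathcal A|=\kappa$. Put $\sigma(a^\eta)=1$ if $\eta$ is small, and $\sigma(a^\eta)=0$ otherwise.

Given vectors as in Lemma 4.1, define $\eta$ recursively by
$$\eta_k=y^0_{(\eta_1,\dots,\eta_{k-1})},$$
and write $a=a^\eta$. Then $\eta=(y^0_{a_k})_k$. If $\sigma(a)=0$, then $\eta$ is small by (4.2), contrary to the definition of $\sigma$. Hence $\sigma(a)=1$. Now $(y^0_{a_k})_k$ is small by the definition of $\sigma$, and $(y^1_{a_k})_k$ is small by (4.2). Lemma 2.1 gives $e=0$.

(ii) Here $\kappa$ is infinite. Let $I=\mathbb N$, and use Lemma 2.4(i) to choose $\mathcal A$ of cardinality $\kappa$. Each $\eta\in C^{\mathbb N}$ defines a map $\sigma_\eta:\mathcal A\to\{0,1\}$ by
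$$\sigma_\eta(a)=0\iff(\eta_{a_k})_k\text{ is small}.$$
There are fewer than $2^\kappa$ such maps, so we can choose $\sigma$ different from all of them.

Given vectors as in Lemma 4.1, take $\eta=(y_i^0)_{i\in\mathbb N}$ and choose $a$ with $\sigma(a)\ne\sigma_\eta(a)$. If $\sigma(a)=0$, then (4.2) gives $\sigma_\eta(a)=0$, which is impossible. Therefore $\sigma(a)=1$ and $\sigma_\eta(a)=0$. Again both $(y^0_{a_k})_k$ and $(y^1_{a_k})_k$ are small, and $e=0$. ∎

The failure already occurs for affine problems in one variable.

**Example 4.1.** Take $C$ and $D$ as in Theorem 4.1(i) or Theorem 4.2. Fix $c\in C\setminus\{0\}$ and $d\in D\setminus\{0\}$, and let
$$A=[0,1],\qquad F(x)=\{xc\},\qquad G(x)=\{(1-2x)d\}.$$
The feasible set is $[\frac12,1]$, and the only Benson proper efficient solution is $\frac12$. Since $L^+=\{0\}$, the only Benson proper saddle point is $(0,0)$. Thus the saddle point is infeasible, and the solution belongs to no saddle point. Allowing convex multipliers does not change the Lagrangian.

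## 5 Ordering cones with a prescribed threshold

We first determine the threshold of every lattice $\mathcal R(\Omega)$. This class contains all universally complete vector lattices, which are represented by extremally disconnected compact spaces $\Omega$ [17, Chapter 7].

**Definition 5.1.** *Let $\kappa$ be infinite. A $\kappa$-matrix in $\Omega$ consists of a nonempty open set $U$ and open sets $U_{\alpha,n}\subset U$, where $\alpha<\kappa$ and $n\in\mathbb N$, such that*

*(i) for each $n$, the sets $U_{\alpha,n}$ are pairwise disjoint;*

*(ii) for each $\alpha$, the union $\bigcup_nU_{\alpha,n}$ is dense in $U$.*

In forcing terms, this says that some nonzero part of the regular open algebra of $\Omega$ makes $\kappa$ countable.

**Lemma 5.1.** *For each infinite $\kappa$, there are a space $V_\kappa$ of dimension at most $\kappa$, a v-closed cone in $V_\kappa$, and a nonzero positive element $d$ with the following property. If a positive linear operator $T:V_\kappa\to\mathcal R(\Omega)$ satisfies $Td\ne0$, then $\Omega$ has a $\kappa$-matrix.*

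*Proof.* Let $\Pi$ be the set of strictly increasing maps from finite subsets of $\kappa$ to $(0,1)$. Declare a subset of $\Pi$ open if it contains all extensions of its members. The function $x_\alpha(p)=p(\alpha)$ is locally constant on the dense open set $\{p\mid\alpha\in\operatorname{dom}p\}$.

Let $V_\kappa\subset\mathcal R(\Pi)$ be spanned by $d=1$, the functions $x_\alpha$, and the functions
$$h_{\alpha\beta}=\frac1{x_\beta-x_\alpha}\qquad(\alpha<\beta<\kappa).$$
Order it as in Lemma 2.3. The arithmetic–geometric mean inequality gives
$$kd\le h_{\alpha\beta}+k^2(x_\beta-x_\alpha)\qquad(k\in\mathbb N).\tag{5.1}$$

Suppose that $T$ is positive and $Td\ne0$. Fix representatives of $Td$ and of $f_\alpha=Tx_\alpha$, and let $U$ be the nonempty open set where $Td>0$. Apply $T$ to (5.1). For fixed $\alpha<\beta$, the resulting inequalities hold for all $k$ on one dense open set. At each point of $U$ in this set, they force $f_\alpha<f_\beta$.

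Enumerate the rationals as $(q_n)$, and put
$$U_{\alpha,n}=\{\omega\in U\cap\operatorname{dom}f_\alpha\cap\operatorname{dom}f_{\alpha+1}\mid f_\alpha(\omega)<q_n<f_{\alpha+1}(\omega)\}.$$
The preceding paragraph gives condition (ii) of Definition 5.1. For $\alpha<\beta$, a point of $U_{\alpha,n}\cap U_{\beta,n}$ would satisfy $f_\beta<q_n<f_{\alpha+1}$, contrary to $f_{\alpha+1}\le f_\beta$. This proves condition (i). ∎

**Theorem 5.1.** *Let $C=\mathcal R(\Omega)_+$ and let $\kappa$ be infinite. Then $\theta(C)>\kappa$ if and only if $\Omega$ has a $\kappa$-matrix. In that case, (3.3) holds for every v-closed $D$ in every space of dimension at most $\kappa$.*

*Proof.* Necessity. If $\theta(C)>\kappa$, then $C$ and the cone of Lemma 5.1 form a saddle pair. Hence some positive operator does not vanish at $d$, and the lemma applies.

Sufficiency. Let $(U_{\alpha,n})$ be a $\kappa$-matrix. After adding $U\setminus\operatorname{cl}\bigcup_\alpha U_{\alpha,n}$ to $U_{0,n}$, we may also assume that $\bigcup_\alpha U_{\alpha,n}$ is dense in $U$ for each $n$.

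Let $Z$ be spanned by $(z_\alpha)_{\alpha<\kappa}$, let $D$ be v-closed, and fix $z\notin-D$. For each finite sequence $s=(s_1,\dots,s_n)$ in $\kappa$, including the empty one, put
$$Z_s=\operatorname{span}\{z,z_{s_1},\dots,z_{s_n}\},\qquad U_s=U\cap U_{s_1,1}\cap\dots\cap U_{s_n,n}.$$
By Lemma 2.2 and induction on $n$, choose strictly positive functionals $\varphi_s$ on $Z_s$ such that $\varphi_s(z)=1$ and $\varphi_t$ extends $\varphi_s$ whenever $t$ extends $s$. Observe that if $U_s\cap U_t\ne\emptyset$, then one of $s,t$ extends the other.

For $v\in Z$, we claim that the open set
$$O_v=\bigcup\{U_s\mid v\in Z_s\}$$
is dense in $U$. Write $v$ as a combination of $z_{\alpha_1},\dots,z_{\alpha_m}$, and let $O\subset U$ be nonempty and open. Shrinking $O$ finitely many times, we can arrange that $O\subset U_{\alpha_l,n_l}$ for suitable $n_l$, $l=1,\dots,m$. Shrinking it further, we obtain $O\subset U_s$ for some $s$ of length $\max_l n_l$. Disjointness gives $s_{n_l}=\alpha_l$ for all $l$, so $v\in Z_s$. This proves the claim.

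Define $Tv$ to be $\varphi_s(v)$ on $U_s$ whenever $v\in Z_s$, and to be zero on $\Omega\setminus\operatorname{cl}U$. The definitions agree on overlaps. Hence $Tv$ is a locally constant function on a dense open subset of $\Omega$.

Each point of $O_v\cap O_{v'}$ lies in some $U_s$ with $v,v'\in Z_s$, so $T$ is linear. It is positive because each $\varphi_s$ is positive. Finally, $Tz=1$ on $U$ and $Tz=0$ outside $\operatorname{cl}U$. Thus (3.3) holds. ∎

**Theorem 5.2.** *For every uncountable cardinal $\kappa$, there is an Archimedean vector lattice $Y$ with $|Y|\le2^{<\kappa}$ whose positive cone $C$ satisfies $\theta(C)=\kappa$.*

*Proof.* For an infinite cardinal $\mu$, let $\Omega_\mu=\mu^{\mathbb N}$ be the countable power of the discrete space $\mu$. The sets $\{\omega\mid\omega_n=\alpha\}$ form a $\mu$-matrix.

The space $\Omega_\mu$ has a base of cardinality $\mu$, so it has no $\kappa$-matrix when $\kappa>\mu$. Indeed, given such a matrix, choose for each $\alpha<\kappa$ an index $n$ and a nonempty basic open set $O\subset U_{\alpha,n}$. The map $\alpha\mapsto(n,O)$ is injective, which is impossible.

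Moreover, $\Omega_\mu$ has at most $2^\mu$ open sets, and each has a dense subset of cardinality at most $\mu$. Hence $|\mathcal R(\Omega_\mu)|\le2^\mu\cdot\mathfrak c^\mu=2^\mu$.

Take the algebraic direct sum over cardinals
$$Y=\bigoplus_{\aleph_0\le\mu<\kappa}\mathcal R(\Omega_\mu),$$
with the coordinatewise order. It is an Archimedean vector lattice, and $|Y|\le\kappa\cdot2^{<\kappa}=2^{<\kappa}$.

If $\dim Z<\kappa$ and $D$ is v-closed, Theorem 5.1 gives (3.3) with operators into a single summand. Thus $\theta(C)\ge\kappa$. By Lemma 5.1, every coordinate of every positive operator $V_\kappa\to Y$ vanishes at $d$. Thus $\theta(C)\le\kappa$. ∎

For constraint spaces of dimension $\aleph_1$, a simpler ordering cone is available.

**Example 5.1.** Let $Y$ be $\mathbb R^{\omega_1}$ modulo the functions of countable support. Let $C$ consist of the classes that are nonnegative outside a countable set. This cone is v-closed, because a countable union of countable sets is countable.

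Let $\dim Z\le\aleph_1$, let $D$ be v-closed, and let $z\notin-D$. Write $Z$ as an increasing union of subspaces $Z_\xi\ni z$, $\xi<\omega_1$, of at most countable dimension. The proof of Corollary 3.1 gives positive functionals $\varphi_\xi$ on $Z_\xi$ with $\varphi_\xi(z)=1$. The formula $(Tv)(\xi)=\varphi_\xi(v)$ makes sense for all but countably many $\xi$, and it defines $T\in L^+$ with $Tz=1$. Hence $\theta(C)>\aleph_1$.

## 6 Dimension of the objective space

The lattices of Section 5 are exponentially larger than the constraint spaces they serve. Under the assumptions below, this cost cannot be reduced.

**Theorem 6.1.** *Let $\lambda$ be an infinite cardinal with $\lambda^{\aleph_0}=\lambda$. Suppose that $\lambda<2^{\mathfrak c}$ or $2^{<\lambda}=\lambda$. Then*
$$\max\{\theta(C)\mid C\subset Y\text{ admissible},\ \dim Y\le\lambda\}=\min\{\kappa\mid2^\kappa>\lambda\}.$$
*The maximum is attained by the positive cone of an Archimedean vector lattice.*

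*Proof.* Let $\kappa$ be the minimum on the right. Since $\lambda\ge\mathfrak c$, the cardinal $\kappa$ is uncountable. Also $2^{<\kappa}\le\lambda$. Theorem 5.2 therefore gives a lattice of dimension at most $\lambda$ with threshold $\kappa$.

Conversely, let $C\subset Y$ be admissible with $\dim Y\le\lambda$. Then $|Y|\le\lambda$, so $|C|^{\aleph_0}\le\lambda<2^\kappa$. If $\lambda<2^{\mathfrak c}$, then $\kappa\le\mathfrak c$, and Theorem 4.2(ii) gives $\theta(C)\le\kappa$. If $2^{<\lambda}=\lambda$, then $\kappa=\lambda$, and Theorem 4.2(i) gives the same bound. ∎

**Corollary 6.1.** *If an admissible cone $C\subset Y$ forms a saddle pair with every v-closed cone in every space of dimension at most $\mathfrak c$, then $(\dim Y)^{\aleph_0}\ge2^{\mathfrak c}$. Such a cone exists with $\dim Y\le2^{\mathfrak c}$.*

*Proof.* Theorem 4.2(ii) with $\kappa=\mathfrak c$ gives
$$2^{\mathfrak c}\le|C|^{\aleph_0}\le\max\{\mathfrak c,(\dim Y)^{\aleph_0}\},$$
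which proves the first assertion. For the second, apply Theorem 5.2 with $\kappa=\mathfrak c^+$. ∎

**Corollary 6.2.** *There is an admissible cone $C$ in a space of dimension at most $\mathfrak c$ with $\theta(C)>\aleph_1$ if and only if $2^{\aleph_1}=2^{\aleph_0}$.*

*Proof.* Take $\lambda=\mathfrak c$ in Theorem 6.1. ∎

**Remark 6.1.** The equality in Corollary 6.2 fails under the continuum hypothesis and holds under Martin's axiom with $\mathfrak c>\aleph_1$ [16]. Hence, if ZFC is consistent, it does not decide whether such a cone exists. Under the generalized continuum hypothesis, $2^{<\lambda}=\lambda$ for every infinite $\lambda$. Theorem 6.1 then applies whenever $\lambda^{\aleph_0}=\lambda$, and the largest threshold is $\lambda$.

## 7 Conclusions

For admissible ordering cones and v-closed constraint cones, relative solidity can be removed from the saddle point theorems of [6] when the constraint space has countable dimension. This dimension bound is exact for every ordering cone that is closed in a vector topology. Other ordering cones extend the theorems to any prescribed dimension, but none extends them to all dimensions. Theorem 6.1 gives the best possible range for objective spaces of dimension at most $\lambda=\lambda^{\aleph_0}$, when $\lambda<2^{\mathfrak c}$ or $2^{<\lambda}=\lambda$. For the remaining values of $\lambda$, Theorems 4.2 and 5.2 give bounds, and we have not determined the exact maximum.
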